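# On a short proof of PAC-Bayesian reconstruction guarantees for VAEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Chérief-Abdellatif, Shi, Doucet and Guedj, the test reconstruction error of a variational autoencoder (VAE) can be certified from a single Gaussian perturbation of its weights. The difficulty of that theorem lies in an exponential moment inequality of Maurer, which its proof quotes. We prove the theorem from first principles in about a page, for every sample size and with the same constants. The argument rests on one observation: going from $n$ to $n+1$ observations multiplies the exponential moment by at most $\sqrt{(n+1)/n}$. It needs no reduction to Bernoulli samples, binomial sum, Stirling formula, auxiliary mixture or numerical check.

## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014) compresses a datapoint into a random code and then tries to rebuild the datapoint from that code. Its weights are fitted to a finite sample, so a small training error does not by itself ensure good reconstruction of new data. Chérief-Abdellatif et al. (2022) obtained such a guarantee through PAC-Bayes theory. Their main theorem is a derandomised bound. For one Gaussian perturbation of the learnt weights, it controls the binary relative entropy between the training and test errors by the displacement of the weights from a reference point.

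**Related work.** The original proof combines two quoted results. The first is a pointwise change of measure (Rivasplata et al., 2020, Theorem 1(i)), of a kind going back to Blanchard and Fleuret (2007) and Catoni (2007). The second carries the work. It says that the average $\bar X_n$ of $n$ i.i.d. variables in $[0,1]$ with mean $p$ satisfies

$$
\mathbb E\, e^{n\,\mathrm{kl}(\bar X_n\|p)}\le 2\sqrt n. \tag{1}
$$

Maurer (2004) proves (1) for $n\ge8$. He compares the sample with a Bernoulli sample, applies Stirling's formula to the resulting binomial sum, and bounds a Riemann sum by the arcsine integral. Germain et al. (2015, Lemma 19) settle the smaller values of $n$ by computation, and recent papers still use this combination (Frey et al., 2026). The proof for all $n$ in Li and Long (2026, Lemma B.2) also passes through Bernoulli variables and the binomial sum.

The same sum is familiar in universal coding (Shtarkov, 1987), where the closest predecessors of our argument are found. Willems et al. (1995) show by induction that the Krichevsky–Trofimov (KT) probability of a binary word of length $n$ is at least $1/(2\sqrt n)$ times its maximum likelihood. At integer arguments, the two scalar estimates in (4) below are the ones behind their induction. The ratio in (3) is, again at integer arguments, the normalising constant of the last-step minimax predictor studied by Takimoto and Warmuth (2000). For real-valued observations, Jang et al. (2023) derive time-uniform PAC-Bayes bounds from the regret of a betting algorithm.

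**Our approach.** We run the induction directly on the left-hand side of (1), and allow the sum of the observations to be any real number. Each new observation is handled by the chord inequality for a convex function of one variable, as in Hoeffding (1963). The mean $p$ cancels within this single step, and what remains is bounded by the concavity of the logarithm. The factor $2\sqrt n$ then appears as the product

$$
2\cdot\sqrt{\tfrac21}\cdot\sqrt{\tfrac32}\cdots\sqrt{\tfrac n{n-1}}.
$$

**Summary of our contributions.** We give a self-contained proof of the derandomised bound, and deduce the averaged bound of the same paper from the same lemma. The bounds, the change of measure and the scalar estimates are known. Our contribution is the direct induction for $[0,1]$-valued variables, which we have not seen elsewhere, and which removes the intermediate constructions of the earlier proofs. We also correct a misprint in the statement of the derandomised bound.

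## 2 NOTATION AND BACKGROUND

The sample $\mathcal S=(\mathbf x_1,\dots,\mathbf x_n)$ consists of $n\ge1$ independent draws from a distribution $\mathcal D$ on a space $\mathcal X$. Logarithms are natural, and $0^0=1$.

### 2.1 Variational autoencoders

The encoder $q_\phi(\mathbf z|\mathbf x)$ has weights $\phi\in\mathbb R^{N_\phi}$, and the decoder $p_\theta(\mathbf x|\mathbf z)$ has weights $\theta\in\mathbb R^{N_\theta}$. We write $\omega$ for a generic pair of weights. The reconstruction loss $\ell(\omega,\mathbf x)$ is $-\mathbb E_{q_\phi(\mathbf z|\mathbf x)}[\log p_\theta(\mathbf x|\mathbf z)]$, with the decoder truncated and the result rescaled to lie in $[0,1]$. The test and training errors are

$$
R(\omega)=\mathbb E_{\mathbf x\sim\mathcal D}[\ell(\omega,\mathbf x)],\qquad
\widehat R_{\mathcal S}(\omega)=\frac1n\sum_{i=1}^n\ell(\omega,\mathbf x_i).
$$

The results of Section 3 hold for any jointly measurable loss with values in $[0,1]$.

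### 2.2 PAC-Bayes quantities

For $a,p\in[0,1]$, let

$$
\mathrm{kl}(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.
$$

A term with coefficient zero is zero, and $u\log(u/0)=+\infty$ for $u>0$.

The prior is $\Pi=\mathcal N(\phi^0,\sigma_\phi^2I)\otimes\mathcal N(\theta^0,\sigma_\theta^2I)$, with density $\pi$. Its means and its variances $\sigma_\phi^2,\sigma_\theta^2>0$ do not depend on $\mathcal S$. For $Q=\mathcal N(\phi,s_\phi^2I)\otimes\mathcal N(\theta,s_\theta^2I)$ we have $\mathrm{KL}(Q\|\Pi)=K_\phi+K_\theta$, where

$$
K_\phi=\frac{\|\phi-\phi^0\|_2^2}{2\sigma_\phi^2}+\frac{N_\phi}2\Big(\frac{s_\phi^2}{\sigma_\phi^2}+\log\frac{\sigma_\phi^2}{s_\phi^2}-1\Big)
$$

and $K_\theta$ is defined likewise.

## 3 RECONSTRUCTION GUARANTEES BY INDUCTION

The two theorems below are those of Chérief-Abdellatif et al. (2022), under their original numbers. The first is the averaged bound that they use as a training objective.

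**Theorem 3.1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$, every $Q=\mathcal N(\phi,s_\phi^2I)\otimes\mathcal N(\theta,s_\theta^2I)$ with $s_\phi^2,s_\theta^2>0$ satisfies*

$$
\mathbb E_Q[R]\le\mathbb E_Q[\widehat R_{\mathcal S}]+\sqrt{\frac{K_\phi+\log(2\sqrt n/\delta)}{2n}}+\sqrt{\frac{K_\theta+\log(2\sqrt n/\delta)}{2n}}.
$$

The second is the main theorem.

**Theorem 3.2.** *Let $\delta\in(0,1)$, and let $(\phi,\theta)$ be any measurable function of $\mathcal S$. Draw $\varepsilon_\phi\sim\mathcal N(0,\sigma_\phi^2I)$ and $\varepsilon_\theta\sim\mathcal N(0,\sigma_\theta^2I)$ independently of each other and of $\mathcal S$, and put $\tilde\omega=(\phi+\varepsilon_\phi,\theta+\varepsilon_\theta)$. With probability at least $1-\delta$ over $(\mathcal S,\varepsilon_\phi,\varepsilon_\theta)$,*

$$
\begin{aligned}
\mathrm{kl}\big(\widehat R_{\mathcal S}(\tilde\omega)\,\|\,R(\tilde\omega)\big)\le{}&
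\frac{\|\phi-\phi^0+\varepsilon_\phi\|_2^2-\|\varepsilon_\phi\|_2^2}{2\sigma_\phi^2n}\\
&+\frac{\|\theta-\theta^0+\varepsilon_\theta\|_2^2-\|\varepsilon_\theta\|_2^2}{2\sigma_\theta^2n}
+\frac{\log(2\sqrt n/\delta)}n .
\end{aligned}\tag{2}
$$

In particular, $(\phi,\theta)$ may be obtained by minimising the bound of Theorem 3.1. Randomised training is covered by conditioning on its independent seed. A prior learnt on separate data is covered by conditioning on those data.

The arguments of $\mathrm{kl}$ in (2) are in the order that Chérief-Abdellatif et al. restate, prove and invert in their supplement (Theorem A.1). Their main text prints the opposite order. Appendix B shows that the inequality is false in that order, so (2) is the statement to prove.

Both theorems follow from one lemma.

**Lemma 3.3.** *Let $X_1,X_2,\dots$ be independent variables in $[0,1]$ with common mean $p$. Put $\bar X_n=(X_1+\dots+X_n)/n$ and $M_n=e^{n\,\mathrm{kl}(\bar X_n\|p)}$. Then $\mathbb EM_1\le2$ and, for $n\ge1$,*

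$$
\mathbb E[M_{n+1}\mid X_1,\dots,X_n]\le\sqrt{\frac{n+1}n}\;M_n .
$$

*Consequently $\mathbb EM_n\le2\sqrt n$ for every $n\ge1$.*

Appendix A contains the complete proofs. That of Theorem 3.2 has three steps:

1. Bound $M_{n+1}$ by its chord in the last observation, which makes $p$ cancel.
2. Bound the remaining ratio by the midpoint and trapezoid rules for the logarithm.
3. Integrate the density of $\tilde\omega$ over the set where (2) fails.

## 4 COMPARISON WITH EARLIER PROOFS

Every route to Theorem 3.2 discussed here ends with the same change of measure. The routes differ in how they reach (1).

| Route | Passage to $[0,1]$-valued losses | Intermediate object | Estimates |
|---|---|---|---|
| Maurer, completed by Germain et al. | Convex comparison on $[0,1]^n$ | Binomial sum | Two-sided Stirling bounds, Riemann sum, arcsine integral, computation for $n\le7$ |
| Maurer's comparison, then Willems et al. | Convex comparison on $[0,1]^n$ | KT distribution on binary words | Induction on the two letter counts using (4), then a sum over words |
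| Betting, as in Jang et al. | Comparison of $\mathrm{kl}$ with the best log-wealth | Wealth of a betting algorithm | Regret theorem, ratio of Gamma functions |
| This paper | One chord on $[0,1]$ | None | Induction on $n$ using (4) |

The second route is the shortest that we can assemble from earlier work. It goes through the observations twice: once to replace them by bits, and once to compare the maximum likelihood with the KT probability. Our proof keeps only its two scalar estimates and goes through the observations once.

Two facts make this possible. Identity (3) holds for real $s$, so the past observations need not be bits. The upper bounds in (4) at $s$ and at $n-s$ add up to $e(n+1)$ whatever $s$ is, so no coding distribution has to be built and tracked.

## 5 CONCLUSION

The derandomised reconstruction guarantee follows from the convexity of $t\log t$, the concavity of $\log t$ and one exchange of integrals. The proof also accounts for the constant: the first observation contributes the factor $2$, and the later ones together contribute $\sqrt n$. Since Lemma 3.3 does not involve the VAE, it can replace the appeal to (1) in other PAC-Bayes arguments, for all sample sizes.

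---

# Supplementary Material

## A PROOF OF THEOREM 3.2

**Proof of Lemma 3.3.** If $p\in\{0,1\}$, then $M_n=1$ almost surely, so assume $0<p<1$. For an integer $n\ge0$ and real numbers $s\in[0,n]$ and $t\ge0$, set

$$
F_n(s)=\frac{s^s\,(n-s)^{n-s}}{n^n\,p^s\,(1-p)^{n-s}},\qquad g(t)=\frac{(t+1)^{t+1}}{t^t}.
$$

Then $F_0(0)=1$, and $M_n=F_n(X_1+\dots+X_n)$ for $n\ge1$.

Since $t\log t$ is convex, so is $\log F_{n+1}$, and hence so is $F_{n+1}$. Thus $F_{n+1}(s+x)\le xF_{n+1}(s+1)+(1-x)F_{n+1}(s)$ for $x\in[0,1]$. Taking $x=X_{n+1}$ and averaging gives

$$
\mathbb E\,F_{n+1}(s+X_{n+1})\le p\,F_{n+1}(s+1)+(1-p)\,F_{n+1}(s)
=F_n(s)\,\frac{g(s)+g(n-s)}{g(n)}, \tag{3}
$$

where the equality holds term by term from the definitions. For $n=0$ the right-hand side is $2$, so $\mathbb EM_1\le2$.

Now let $n\ge1$, and note that $\log g(t)=1+\int_t^{t+1}\log u\,du$. The logarithm is concave, so on an interval it lies below its tangent at the midpoint and above its chord. Integrating these two bounds (the Hermite–Hadamard inequality) gives

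$$
g(t)\le e\,\big(t+\tfrac12\big),\qquad g(n)\ge e\sqrt{n(n+1)}. \tag{4}
$$

The ratio in (3) is therefore at most

$$
\frac{(s+\frac12)+(n-s+\frac12)}{\sqrt{n(n+1)}}=\sqrt{\frac{n+1}n}.
$$

By independence, we may condition on $X_1,\dots,X_n$ and take $s=X_1+\dots+X_n$. This proves the one-step inequality, and $\mathbb EM_n\le2\sqrt n$ follows by induction. ∎

**Proof of Theorem 3.2.** Put $M(\omega)=\exp\{n\,\mathrm{kl}(\widehat R_{\mathcal S}(\omega)\|R(\omega))\}$. For each fixed $\omega$, the lemma with $X_i=\ell(\omega,\mathbf x_i)$ gives $\mathbb E_{\mathcal S}M(\omega)\le2\sqrt n$.

Let $\rho_{\mathcal S}$ be the density of $\tilde\omega$ given $\mathcal S$. It is Gaussian, with mean $(\phi,\theta)$ and the same covariance as $\pi$. The first two terms on the right of (2) therefore add up to $\frac1n\log\big(\rho_{\mathcal S}(\tilde\omega)/\pi(\tilde\omega)\big)$. Hence (2) fails exactly when $\tilde\omega$ belongs to

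$$
B_{\mathcal S}=\Big\{\omega:\ \rho_{\mathcal S}(\omega)<\frac{\delta}{2\sqrt n}\,\pi(\omega)M(\omega)\Big\}.
$$

By Tonelli's theorem, the probability of this event is

$$
\mathbb E_{\mathcal S}\int_{B_{\mathcal S}}\rho_{\mathcal S}(\omega)\,d\omega
\le\frac\delta{2\sqrt n}\int\pi(\omega)\,\mathbb E_{\mathcal S}M(\omega)\,d\omega\le\delta. \qquad∎
$$

The main theorem is now proved. For completeness we add the standard derivation of the averaged bound (McAllester, 1999; Maurer, 2004).

**Proof of Theorem 3.1.** Write $L=\log(2\sqrt n/\delta)$. By the lemma, Tonelli's theorem and Markov's inequality, $\log\int\pi M\le L$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every Gaussian $Q$ with density $\rho$,

$$
n\,\mathbb E_Q\big[\mathrm{kl}(\widehat R_{\mathcal S}\|R)\big]-\mathrm{KL}(Q\|\Pi)
=\mathbb E_Q\Big[\log\frac{\pi M}\rho\Big]\le\log\int\pi M\le L .
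$$

Next, $\mathrm{kl}(a\|p)\ge2(a-p)^2$. Indeed, for $0<p<1$ the function $a\mapsto\mathrm{kl}(a\|p)$ and its derivative vanish at $p$, and its second derivative is $1/(a(1-a))\ge4$. The cases $p\in\{0,1\}$ are immediate. By Cauchy–Schwarz,

$$
\mathbb E_Q[R-\widehat R_{\mathcal S}]\le\sqrt{\frac{K_\phi+K_\theta+L}{2n}}
\le\sqrt{\frac{K_\phi+L}{2n}}+\sqrt{\frac{K_\theta+L}{2n}} . \qquad∎
$$

## B THE ORDER OF THE ARGUMENTS OF kl

This appendix is not used in the proofs above. It shows that, for every $n$ and $\delta$, Theorem 3.2 becomes false if the left-hand side of (2) is replaced by $\mathrm{kl}(R(\tilde\omega)\|\widehat R_{\mathcal S}(\tilde\omega))$. This happens even for a VAE trained by minimising the bound of Theorem 3.1.

Take one-pixel data $\mathbf x\in\{0,1\}$ with $\mathbb P(\mathbf x=0)=r$, where $\delta<r^n<1$. Use ReLU networks, a Gaussian encoder, and a Bernoulli decoder whose sigmoid output is clamped to $[c,1-c]$, with $0<c<\frac12$. Rescale the loss by dividing it by $\log(1/c)$. Fix the prior variances, and let the prior mean be zero except for the decoder's output bias, which equals $b$. We let $b\to\infty$.

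At $Q=\Pi$, the objective of Theorem 3.1 is at most $1+2\sqrt{L/(2n)}$. The minimising weights therefore lie within a distance of the prior mean that is bounded independently of $b$ and $\mathcal S$.

Fix the noise $(\varepsilon_\phi,\varepsilon_\theta)$ and consider the all-zero sample. The right-hand side of (2) stays bounded. The output bias of $\tilde\omega$ tends to infinity, while its other coordinates stay bounded. Write the code as the encoder mean plus the encoder standard deviations times a standard Gaussian vector. For each value of that vector, the decoder output tends to $1-c$. Dominated convergence then gives

$$
\ell(\tilde\omega,0)\to1,\qquad \ell(\tilde\omega,1)\to\eta:=\frac{\log(1-c)}{\log c}<1 .
$$

Thus $\widehat R_{\mathcal S}(\tilde\omega)\to1$ and $R(\tilde\omega)\to r+(1-r)\eta<1$, so $\mathrm{kl}(R(\tilde\omega)\|\widehat R_{\mathcal S}(\tilde\omega))\to\infty$. This holds for every value of the noise, and the all-zero sample has probability $r^n>\delta$. By Fatou's lemma, the reversed inequality fails with probability greater than $\delta$ once $b$ is large enough.
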